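# Balanced Treewidth Characterizes Tightness of Higher-order Relaxations for Multi-label Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Linear programming (LP) relaxations for MAP inference are tight on graphs of low treewidth, and on graphs whose attractive and repulsive edges form an almost balanced pattern. We ask which sign patterns guarantee tightness at some fixed level of the Sherali-Adams hierarchy. For pairwise models with three or more ordered labels, the answer is exactly those of bounded *balanced treewidth*. The level needed is polynomially equivalent to this width, and three families of signed grids are the only obstructions. The Lasserre hierarchy is tight on the same classes and no others. The threshold of three labels is sharp: there are planar signed graphs on $n$ vertices where triplet constraints suffice for two labels, but clusters of size $\Omega(\sqrt n)$ are needed for three.

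## 1 INTRODUCTION

Finding a most likely configuration of a graphical model, known as *maximum a posteriori* (MAP) inference, is NP-hard. A standard response is to optimize over locally consistent distributions on clusters of at most $r$ variables. This gives the Sherali-Adams relaxation $\mathbb L_r$, which has polynomial size for fixed $r$. It is *tight* for a model if its optimum equals the MAP score.

We consider pairwise models whose variables take $q$ ordered labels, as in stereo vision and image restoration. Singleton potentials are arbitrary. Each edge is either *attractive* (supermodular) or *repulsive* (submodular), so a model determines a signed graph. Our goal is to read off from this signed graph how large the clusters must be.

### 1.1 Treewidth and Attractive Potentials

If signs are ignored, treewidth $k$ guarantees tightness of $\mathbb L_{k+1}$ (Wainwright and Jordan, 2004). If topology is ignored, attractive potentials guarantee tightness of $\mathbb L_2$ (see Werner, 2007). Each type of restriction now has a complete theory. Carbonnel et al. (2022) treat restrictions on structure, and Thapper and Živný (2017, 2018) treat restrictions on potentials.

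### 1.2 Hybrid Conditions

Less is known when topology and signs are used together. For binary models, Weller et al. (2016) proved that $\mathbb L_3$ is tight if deleting one vertex leaves a balanced graph. Weller (2016) then showed that $\mathbb L_3$ is tight exactly when there is no odd-$K_4$ signed minor.

Rowland et al. (2017) took up the higher levels. They showed that treewidth does not characterize tightness of $\mathbb L_4$, and determined which signings of the four forbidden minors for treewidth 3 are tight. To our knowledge, no characterization of signed graphs beyond level 3 was known, even approximately, for any number of labels.

### 1.3 Main Contributions

We give a characterization, up to a polynomial, at all levels and for every $q\ge3$. Let $\mathrm{sa}_q(G)$ and $\mathrm{las}_q(G)$ be the least levels of the Sherali-Adams and Lasserre hierarchies that are tight for all $q$-label models on a signed graph $G$. Let $\mathrm{btw}(G)$ be its balanced treewidth, which is roughly the number of variables that must be clamped to balance each bag of a tree decomposition. Our main result (Theorem 12) is that, for an absolute constant $c$,

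$$\mathrm{btw}(G)^{1/c}\ \le\ \mathrm{las}_q(G)\ \le\ \mathrm{sa}_q(G)\ \le\ \mathrm{btw}(G)+2\qquad(q\ge3).$$

Thus balance, clamping and junction trees together account for every class of sign patterns on which a fixed level of either hierarchy is tight.

In §3, we give the upper bound, which also holds for binary models.

In §4, we introduce the main new construction. With three labels, two paths carrying opposite signs can share a vertex and behave as a repulsive pair of binary variables. This places a large repulsive clique inside a graph that may be planar, with only two odd faces.

In §5, we show that every graph of large balanced treewidth admits this construction, and identify the forbidden signed minors. On well-connected graphs we also obtain a linear bound: $\mathbb L_r$ can be tight only if clamping $O(r)$ variables balances the main part of the graph.

### 1.4 Related Work

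Balanced treewidth is the signed form of *bipartite treewidth*. That parameter is implicit in Demaine et al. (2010), and was developed by Jaffke et al. (2023) for dynamic programming.

Jaffke et al. report a grid theorem for it, due to Campbell, Gollin, Hendrey and Wiederrecht. Choi et al. (2025) prove a polynomial grid theorem for a related parameter. Our three families are versions of their parity vortex and parity handle, and of the Escher wall of Reed (1999). We therefore claim no novelty for the qualitative graph theory in §5.2. We prove the quantitative form that we need, and credit the techniques in §10. Our contribution is the equivalence with tightness.

## 2 BACKGROUND AND PRELIMINARIES

### 2.1 The MAP Inference Problem

A *signed graph* $G=(V,E,\sigma)$ is a loopless graph with a sign $\sigma_e\in\{\pm1\}$ on each edge. Positive edges are attractive and negative edges are repulsive. Parallel edges are allowed.

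Fix $q\ge2$, and let $\Lambda$ consist of the $q$ numbers $-\frac{q-1}2,-\frac{q-3}2,\dots,\frac{q-1}2$. A *model on $G$* is a score

$$f(x)=\sum_{v\in V}\theta_v(x_v)+\sum_{e=uv\in E}\psi_e(x_u,x_v),\qquad x\in\Lambda^V,$$

in which the $\theta_v$ are arbitrary and

$$\sigma_e\big[\psi_e(a',b')-\psi_e(a',b)-\psi_e(a,b')+\psi_e(a,b)\big]\ge0\qquad(a<a',\ b<b').$$

MAP inference is the maximization of $f$. The model is *bilinear* if $\psi_e=W_ex_ux_v$ with $\sigma_eW_e\ge0$. All our lower bounds use bilinear models. For $q=3$, these are just quadratic functions on $\{-1,0,1\}^V$ with prescribed off-diagonal signs.

### 2.2 Relaxations for MAP Inference

Throughout, $r\ge2$.

**Definition 1.** A point of $\mathbb L_r$ is a family of distributions $\tau_\alpha$ on $\Lambda^\alpha$, for $\alpha\subseteq V$ with $|\alpha|\le r$, such that $\tau_\beta$ is the marginal of $\tau_\alpha$ whenever $\beta\subseteq\alpha$. Its score is the sum of the expectations of the terms of $f$.

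**Definition 2.** Let $\mathcal F_r$ be the linear span of the functions on $\Lambda^V$ that depend on at most $r$ variables. A point of the Lasserre relaxation $\mathbb S_r$ is a linear functional $L$ on $\mathcal F_{2r}$ with $L(1)=1$ and $L(p^2)\ge0$ for all $p\in\mathcal F_r$. Its score is $L(f)$.

A relaxation is *tight* for $f$ if its maximum score is $\max_x f(x)$. Indicators of assignments to at most $r$ variables are their own squares, so each point of $\mathbb S_r$ gives a point of $\mathbb L_r$ with the same score. Hence $\mathrm{las}_q(G)\le\mathrm{sa}_q(G)$.

The uniform distribution is strictly feasible for $\mathbb S_r$. By semidefinite duality, $\mathbb S_r$ is therefore tight for $f$ iff $(\max f)-f$ is a sum of squares of members of $\mathcal F_r$.

## 3 TIGHTNESS FOR BOUNDED BALANCED TREEWIDTH

### 3.1 Graph-theoretic Preliminaries

A path or cycle is *odd* if it has an odd number of repulsive edges, and *even* otherwise. A signed graph is *balanced* if it has no odd cycle. Equivalently, there are signs $\varepsilon_v$ with $\sigma_e=\varepsilon_u\varepsilon_v$ for every edge $e=uv$.

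*Resigning* at a vertex reverses the signs of its edges, and corresponds to negating its variable. A *signed minor* is obtained by resigning, deleting vertices and edges, and contracting attractive edges, with any resulting loops discarded. A *block* is a maximal connected subgraph with no cut vertex.

**Definition 3.** A *balanced decomposition* of $G$ is a tree decomposition with bags $V_d$, $d\in T$, and apex sets $A_d\subseteq V_d$, such that:

1. $G[V_d\setminus A_d]$ is balanced for each $d$;
2. $|(V_d\cap V_{d'})\setminus A_d|\le1$ for each ordered pair of adjacent nodes $d,d'$.

Its width is $\max_d|A_d|$. The *balanced treewidth* $\mathrm{btw}(G)$ is the least possible width.

Bags may be arbitrarily large. An almost balanced graph has $\mathrm{btw}\le1$, whatever its treewidth.

### 3.2 A Sufficient Condition at Every Level

**Theorem 4.** *For every $q\ge2$, $\mathrm{sa}_q(G)\le\mathrm{btw}(G)+2$. Proof in the Supplement §7.*

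The proof uses only clusters contained in an apex set together with a vertex or an edge of its bag. For a single bag with apex set $\{s\}$, it recovers the result of Rowland et al. (2017) that triplets containing $s$ suffice, now for any number of labels.

## 4 LOWER BOUNDS FROM CROSSING PATHS

### 4.1 Crossing Systems

**Definition 5.** A *crossing system of order $t$* consists of paths $P_1,\dots,P_t$, each directed away from one end $\rho_i$, its *root*. Each path carries signs $\varepsilon_i:V(P_i)\to\{\pm1\}$ with $\varepsilon_i(u)\varepsilon_i(v)=\sigma_e$ for every edge $e=uv$ of $P_i$. A vertex on two paths is a *crossing*. We require that:

1. every two paths meet, and no vertex lies on three;
2. $\varepsilon_i(w)=-\varepsilon_j(w)$ at each crossing $w$ of $P_i$ and $P_j$;
3. along each path, the crossings are interior vertices, at distance at least 4 from one another and from the root.

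The system is *simple* if every two paths meet exactly once.

Think of a path as switched off when its variables are 0, and switched on when they equal $\varepsilon_i$. A crossing has three states: off, serving the first path, and serving the second. Each path can be switched on without disturbing the others, but no two can be fully on together.

**Lemma 6.** *Let $q\ge3$. Suppose a signed minor of $G$ has a crossing system of order $t$, in which $P_i$ and $P_j$ share $\gamma_{ij}$ vertices. Then there are a bilinear model $f$ on $G$ with $\max f=1$, and a map $b\mapsto x(b)$ from $\{0,1\}^t$ to $\Lambda^V$, such that each $x_v(b)$ depends on at most two bits and*

$$f(x(b))=\sum_i b_i-\sum_{i<j}\gamma_{ij}b_ib_j.\tag{1}$$

*Proof in the Supplement §8.*

### 4.2 Consequences for the Two Hierarchies

We use the following result, where $|b|=\sum_i b_i$.

**Theorem 7** (Lee et al., 2016, Theorem 2.5 with $k=1$)**.** *For $t\ge3$, any representation of $(|b|-1)(|b|-2)$ on $\{0,1\}^t$ as a sum of squares uses a polynomial of degree $\Omega(\sqrt t)$.*

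**Theorem 8.** *For the model of Lemma 6:*

*(a) the optimum over $\mathbb L_r$ is at least $t/(2r)$, so $\mathbb L_r$ is tight only if $r\ge t/2$;*

*(b) if the system is simple, then $\mathbb S_r$ is tight only if $r=\Omega(\sqrt t)$.*

*Proof.* (a) Put mass $1/(2r)$ on each unit vector of $\{0,1\}^t$, and the possibly negative mass $1-t/(2r)$ on the origin. The marginal of this signed measure on any set of at most $2r$ bits is a probability distribution. Its image under $b\mapsto x(b)$ therefore defines a point of $\mathbb L_r$. By (1), this point has score $t/(2r)$.

(b) If $\mathbb S_r$ is tight, then $1-f=\sum_\ell p_\ell^2$ with $p_\ell\in\mathcal F_r$. Each $p_\ell(x(b))$ is a polynomial of degree at most $2r$. With all $\gamma_{ij}=1$, (1) gives $1-f(x(b))=\frac12(|b|-1)(|b|-2)$. Apply Theorem 7. □

## 5 FORBIDDEN MINOR CONDITIONS FOR TIGHTNESS

### 5.1 Ear Grids

**Definition 9.** An *ear grid of order $m$* is a $2m\times2m$ grid of attractive edges, together with $m$ repulsive edges, the *ears*, that form a perfect matching of the top row. It is

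- *serial* if the ears join columns $2h-1$ and $2h$,
- *nested* if they join columns $h$ and $2m+1-h$,
- *crossed* if they join columns $h$ and $m+h$,

for $h=1,\dots,m$. We call these three the *basic* ear grids.

**Lemma 10.** *(a) Every ear grid of order $8t$ has a crossing system of order $t$. In a basic ear grid, the system can be chosen simple.*

*(b) Every ear grid of order $m^3$ has a basic ear grid of order $m$ as a signed minor.*

*Proof in the Supplement §9.*

### 5.2 Excluding Ear Grids

Call $Z\subseteq V$ *$k$-linked* if, for every $Y\subseteq V$ with $|Y|\le k$, some component of $G-Y$ contains more than two thirds of $Z$.

**Theorem 11.** *There is a polynomial $\kappa$ such that the following hold whenever $G$ has no ear grid of order $m$ as a signed minor.*

*(a) For every $\kappa(m)$-linked set $Z$, there are a set $A$ with $|A|<8m$ and a balanced block $B$ of $G-A$, such that each component of $G-A-V(B)$ contains less than a third of $Z$.*

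*(b) $\mathrm{btw}(G)\le4\kappa(m)+1$.*

*Proof in the Supplement §10.*

### 5.3 Characterizing Tightness

**Theorem 12.** *There is an absolute constant $c$ such that, for every signed graph $G$ and every $q\ge3$,*

$$\mathrm{btw}(G)^{1/c}\le\mathrm{las}_q(G)\le\mathrm{sa}_q(G)\le\mathrm{btw}(G)+2.$$

*The lower bound holds even if tightness is required only for bilinear models.*

*Proof.* Only the first inequality remains. Suppose $\mathbb S_r$ is tight for all bilinear models on $G$. By Theorem 8(b), there is $t=O(r^2)$ such that no signed minor of $G$ has a simple crossing system of order $t$. By Lemma 10, $G$ has no ear grid of order $(8t)^3$ as a signed minor. Theorem 11(b) now bounds $\mathrm{btw}(G)$ by a fixed polynomial in $r$, and hence by $r^c$, since $r\ge2$. □

**Corollary 13.** *Fix $q\ge3$. For any class $\mathcal C$ of signed graphs, the following are equivalent:*

1. *some $\mathbb L_r$ is tight for all models on graphs in $\mathcal C$;*
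2. *some $\mathbb S_r$ is tight for all models on graphs in $\mathcal C$;*
3. *for some $m$, no graph in $\mathcal C$ has a serial, nested or crossed ear grid of order $m$ as a signed minor;*
4. *$\mathcal C$ has bounded balanced treewidth.*

*If these fail and $\mathcal C$ is closed under signed minors, then $\mathcal C$ contains arbitrarily large graphs with $\mathrm{sa}_q\ge\sqrt{|V|}/32$ and $\mathrm{las}_q=\Omega(|V|^{1/4})$.*

*Proof.* The implication 1⇒2 is in §2.2. Theorem 8(b) and Lemma 10(a) give 2⇒3. Lemma 10(b) and Theorem 11(b) give 3⇒4, and Theorem 4 gives 4⇒1. For the last claim, $\mathcal C$ contains a basic ear grid of order $8t$ for every $t$. This graph has $256t^2$ vertices, and Theorem 8 applies to it. □

For Sherali-Adams, the number of variables to be clamped in a well-connected part of the graph is determined up to a constant factor.

**Theorem 14.** *There is an absolute constant $c'$ with the following property. Let $q\ge3$, let $\mathbb L_r$ be tight for all bilinear models on $G$, and let $Z$ be $r^{c'}$-linked. Then there are a set $A$ with $|A|<160r$ and a balanced block $B$ of $G-A$, such that each component of $G-A-V(B)$ contains less than a third of $Z$.*

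*Proof.* By Theorem 8(a) and Lemma 10(a), $G$ has no ear grid of order $m=8(2r+1)\le20r$ as a signed minor. Apply Theorem 11(a). □

This applies, for example, with $Z=V$ to any signing of a sufficiently large square grid. In the other direction, Theorem 4 shows that $\mathbb L_r$ can handle $r-2$ clamped variables.

### 5.4 Discussion: Binary Models

The hypothesis $q\ge3$ cannot be dropped. A nested ear grid has a plane drawing with just two odd faces, namely the outer face and the face under the innermost ear. Signed minor operations do not increase this number, while all four faces of the odd-$K_4$ are odd. So nested ear grids have no odd-$K_4$ minor, and Weller (2016) gives $\mathrm{sa}_2\le3$. Yet at order $8t$ they have $\mathrm{sa}_3\ge t/2$.

For binary models, then, bounded balanced treewidth is sufficient but not necessary. We do not determine the binary classes with a fixed tight level. Nor do we claim that MAP inference is hard whenever the hierarchies fail. For recent progress on the complexity of the closely related independent set problem, see Fiorini et al. (2026).

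## 6 CONCLUSION

For pairwise models with at least three ordered labels, balanced treewidth determines, up to a polynomial, the level at which a sign pattern guarantees tightness. The same parameter governs the Sherali-Adams and Lasserre hierarchies, and it is large only in the presence of one of three signed grids. The best exponent in Theorem 12 remains open, as does the binary case.

# APPENDIX: SUPPLEMENTARY MATERIAL

The remaining proofs are arranged as follows.

- §7 Proof of Theorem 4
- §8 Proof of Lemma 6
- §9 Proof of Lemma 10
- §10 Proof of Theorem 11

## 7 Proof of Theorem 4

We apply threshold rounding (as in Chekuri et al., 2004) in each bag, conditionally on its apex set, and then glue the bags together.

Take a balanced decomposition of width $k$ and a point $\tau\in\mathbb L_{k+2}$. Fix a node $d$ and write $A=A_d$. Choose signs $\varepsilon_v$ on $V_d\setminus A$ with $\sigma_e=\varepsilon_u\varepsilon_v$ for every edge $e=uv$ inside this set. Define a distribution $\mu_d$ on $\Lambda^{V_d}$ in two steps:

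1. Draw $x_A$ from $\tau_A$, and independently draw $U$ uniformly from $(0,1)$.
2. For each $v\in V_d\setminus A$, set $\varepsilon_vx_v$ to the $U$-quantile of its law under $\tau_{A\cup\{v\}}(\,\cdot\mid x_A)$.

Then $\mu_d$ agrees with $\tau$ on every subset of $V_d$ with at most one vertex outside $A$. In particular, edges of the bag with an end in $A$ have the same expected score under $\mu_d$ and $\tau$.

Now let $e=uv$ lie inside $V_d\setminus A$. As a function of $(\varepsilon_ux_u,\varepsilon_vx_v)$, the potential $\psi_e$ is supermodular. Expanding in mixed differences, it is a sum of singleton terms and a nonnegative combination of products

$$\mathbf 1[\varepsilon_ux_u\ge a]\;\mathbf 1[\varepsilon_vx_v\ge b].$$

Given $x_A$, each of these two events has the same probability under $\mu_d$ as under $\tau_{A\cup\{u,v\}}$. Under $\mu_d$ the events are nested, so their intersection has the largest probability possible. Hence the expectation of $\psi_e$ under $\mu_d$ is at least its expectation under $\tau$.

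For adjacent nodes $d,d'$, condition 2 of Definition 3 shows that $\mu_d$ and $\mu_{d'}$ both agree with $\tau$ on $V_d\cap V_{d'}$. Sampling the bags in order along the tree therefore gives a distribution $\mu$ on $\Lambda^V$ with all the $\mu_d$ as marginals. Every vertex and edge lies in a bag, so the score of $\tau$ is at most $\mathbb E_\mu f\le\max f$. □

## 8 Proof of Lemma 6

Assume first that the crossing system lies in $G$ itself.

### 8.1 The Model

We begin with variables $y_v$ on restricted domains, and write the score in terms of signed copies $z_v$.

- If $v$ lies on $P_i$ only, let $y_v\in\{0,\varepsilon_i(v)\}$ and $z_v=\varepsilon_i(v)y_v\in\{0,1\}$.
- If $w$ is a crossing of $P_i$ and $P_j$ with $i<j$, let $y_w\in\{-1,0,1\}$ and $z_w=\varepsilon_i(w)y_w=-\varepsilon_j(w)y_w$.
- On all other vertices, let $y_v=0$.

A *link* is a directed edge $u\to v$ of one of the paths, neither end of which is a crossing. Its cost is $\ell_{uv}=z_u(1-z_v)\in\{0,1\}$.

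At a crossing $w$ of $P_i$ and $P_j$ with $i<j$, let $p,p'$ be the $z$-values just before and after $w$ on $P_i$. Let $n,n'$ be the corresponding values on $P_j$. Put

$$g_w=2z_w^2+(p+p')(1-2z_w)+(n+n')(1+2z_w).$$

This is a nonnegative integer, with exactly three zeros:

| $z_w$ | $g_w$ | zero exactly when |
|---|---|---|
| $0$ | $p+p'+n+n'$ | $p=p'=n=n'=0$ |
| $1$ | $2-p-p'+3(n+n')$ | $p=p'=1,\ n=n'=0$ |
| $-1$ | $2-n-n'+3(p+p')$ | $n=n'=1,\ p=p'=0$ |

Define

$$f=\sum_{i=1}^t z_{\rho_i}-\sum_{\text{links }u\to v}\ell_{uv}-2\sum_{\text{crossings }w}g_w.$$

The terms involving two variables are $z_uz_v$ on links, and $4pz_w$, $4p'z_w$, $-4nz_w$, $-4n'z_w$ at crossings. Each is a positive multiple of $\varepsilon_h(u)\varepsilon_h(v)y_uy_v=\sigma_ey_uy_v$, where $e=uv$ is the corresponding edge of a path $P_h$. So $f$ is bilinear and respects the signs of $G$.

### 8.2 The Maximum Is at Most 1

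Call $P_i$ *active* if $z_{\rho_i}=1$. Call it *intact* if it is active and all its links and crossings have cost zero.

Following an intact path from its root, and using the table at each crossing, shows that $y_v=\varepsilon_i(v)$ along the whole path. Any two paths share a vertex where their signs are opposite, so at most one path is intact.

Every other active path has a link or crossing of positive cost. Such a link subtracts 1 from $f$ and belongs to one path. Such a crossing subtracts at least 2 and belongs to two paths. These costs cancel the rewards of all active paths that are not intact, so $f\le1$.

### 8.3 The Map

Let $b\in\{0,1\}^t$. At each crossing $w$ of $P_i$ and $P_j$ with $i<j$, set

$$p=p'=b_i,\qquad n=n'=b_j(1-b_i),\qquad z_w=b_i-b_j(1-b_i).$$

Set $z_v=b_i$ at every remaining vertex of each $P_i$. By condition 3 of Definition 5, these rules do not conflict. Moreover, the roots and the vertices two steps from a crossing along a path are among the remaining vertices.

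Each value depends on at most two bits, and every $g_w$ is zero. At each crossing, the link entering the vertex with value $n$ costs $b_j(1-b_j(1-b_i))=b_ib_j$. All other links cost zero. This proves (1). Taking $b$ to be a unit vector shows that $\max f=1$.

### 8.4 Label Sets and Signed Minors

Put $x_v=y_v$ if $q$ is odd, and $x_v=y_v+\frac12$ if $q$ is even. As $q\ge3$, the permitted values lie in $\Lambda$, and the shift changes only singleton terms. Extend $f$ to $\Lambda^V$ by the same polynomial, and subtract a large singleton penalty for each value that is not permitted. The maximum remains 1.

Finally, the conclusion of the lemma survives undoing each signed minor operation.

- To undo a resigning, negate the variable.
- To restore an edge or vertex, give the new terms zero potential, and keep any new coordinate of $x(b)$ constant.
- To undo the contraction of an attractive edge $uv$ to $w$, return each edge potential to its original edge, assign $\theta_w$ to $u$, and set $x_u(b)=x_v(b)=x_w(b)$. Add $-M(x_u-x_v)^2$ to the score. Its edge term is attractive and bilinear, and for large $M$ the maximum is unchanged. □

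## 9 Proof of Lemma 10

**(a)** The grid is $16t\times16t$, with rows numbered from the top. Order the ears by their left ends, and keep those in positions $4,8,\dots,4t$. Let the $i$th kept ear join columns $a_i<a_i'$. Then $a_{i+1}\ge a_i+4$. Also $a_t\le8t$, since the last $4t$ ears lie entirely to the right of column $a_t$.

Let $k=k(i)\in\{1,\dots,t\}$ be the rank of $a_i'$ among $a_1',\dots,a_t'$ in increasing order, so that $a_i'\le15t+k$. The path $P_i$ starts at the bottom of column $a_i$ and climbs the whole column. We call this part its *stem*. It then traverses the ear, and continues with a *hook* in four legs:

1. down column $a_i'$ to row $4(t+1-k)$;
2. right to column $15t+k$;
3. down to row $4(t+k)$;
4. left to column $a_i+1$.

Set $\varepsilon_i=-1$ on the stem and $\varepsilon_i=+1$ on the hook. This agrees with the edge signs.

The stems are disjoint. To see that the hooks are disjoint, compare those of ranks $k<l$. The first leg of hook $k$ lies strictly left of the first three legs of hook $l$, and strictly above its fourth. The rest of hook $k$ lies in rows $4(t+1-k),\dots,4(t+k)$ and in columns at most $15t+k$. Hook $l$ meets these rows only in column $15t+l$.

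The hook of $P_i$ stays strictly right of column $a_i$, and its vertical legs meet no stem. So it meets the stem of $P_j$ only if $j>i$, and in that case its fourth leg does meet it. This gives conditions 1 and 2 of Definition 5.

All crossings lie in the columns $a_j$ and in rows $4,8,\dots,8t$. The roots lie in row $16t$, the ears lie in row 1, and no hook ends on a stem. This gives condition 3.

In the nested and crossed cases, every $a_i'$ is right of every stem. Second legs then meet no stem, so the system is simple. In the serial case, the second leg of $P_i$ already crosses the stem of each $P_j$ with $j>i$. Ending each hook after its second leg gives a simple system.

**(b)** View the ears as $m^3$ intervals. Either $m$ of them are pairwise disjoint, or $m^2$ have a common point. In the second case, order these by left end. By the Erdős–Szekeres theorem, $m$ of them have monotone right ends. We thus have $m$ ears in a serial, nested or crossed pattern. Delete the other ears, contract each unused column into a neighbor, and delete surplus rows and duplicate grid edges. □

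## 10 Proof of Theorem 11

The proof uses established techniques. Balanced subwalls go back to Thomassen (1988). The rerouting in Lemma 19 follows an idea of Geelen et al. (2009), and related statements about walls with odd paths attached appear in Huynh et al. (2019). The final induction is of the kind introduced by Robertson and Seymour (1991).

### 10.1 Meshes and Two Cited Results

A *mesh* is the union of at least two disjoint paths $R_1,R_2,\dots$ (rows) and at least two disjoint paths $C_1,C_2,\dots$ (columns). Each $R_i\cap C_j$ is a nonempty path, called a *junction*. Each row and each column passes through its junctions in order, beginning with the first and ending with the last. Selecting at least two rows and two columns, and trimming their ends, gives a *submesh*.

Contracting the junctions gives a subdivided grid. The cycles of the mesh corresponding to its unit squares have a 2-connected union. Thus a mesh has exactly one block containing cycles, its *core*. The core contains the whole mesh except possibly parts of the four corner junctions.

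**Theorem 15** (Kawarabayashi et al., 2020, Lemma 14.6, with Chekuri and Chuzhoy, 2016; see also Thilikos and Wiederrecht, 2026)**.** *There is a polynomial $g$ with the following property. If $N\ge3$ and $Z$ is $g(N)$-linked in $G$, then $G$ contains an $N\times N$ mesh such that, whenever $|Y|<N$, every column avoiding $Y$ lies in the component of $G-Y$ containing more than two thirds of $Z$.*

In the language of those papers, the mesh is a wall whose tangle is a truncation of the tangle defined by $Z$.

An *$S$-path* has two distinct ends in $S$ and no other vertex in $S$. Any odd path with both ends in $S$ contains an odd $S$-path.

**Theorem 16** (Chudnovsky et al., 2006)**.** *For every signed graph, vertex set $S$ and $k\ge1$, either there are $k$ vertex-disjoint odd $S$-paths, or some set of at most $2k-2$ vertices meets all odd $S$-paths.*

### 10.2 Finding a Balanced Mesh

**Lemma 17.** *Suppose two vertices are joined by disjoint, possibly trivial, paths to an unbalanced 2-connected subgraph $B$. Then the union of $B$ and these paths contains both an even and an odd path between the two vertices.*

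*Proof.* Stop the paths when they first meet $B$. By Menger's theorem, they extend within $B$ to disjoint paths that meet a given odd cycle only at their ends. The two arcs of the cycle between these ends have different parities. □

**Lemma 18.** *Let $n\ge2$ and $N=n(n+1)$. Every $N\times N$ mesh $W$ contains a balanced $n\times n$ mesh whose columns are subpaths of distinct columns of $W$.*

*Proof.* For $1\le i\le n$, put $k_i=(i-1)(n+1)+1$ and $I_i=\{k_i+1,\dots,k_i+n\}$. If the submesh on some $I_i\times I_j$ is balanced, we are done. So suppose none is.

Take the submesh with row and column indices $k_1,\dots,k_n$. Resign so that all edges of its columns are attractive. Let $Q$ be the segment of row $k_i$ between its junctions with columns $k_j$ and $k_{j+1}$.

The core of the submesh on $(\{k_i\}\cup I_i)\times I_j$ is unbalanced, and the ends of $Q$ are joined to it by disjoint subpaths of $Q$. By Lemma 17, we can replace $Q$ by an even path with the same ends, inside the union of $Q$ and this core. These replacement paths are internally disjoint from one another and from the selected columns. The resulting mesh is balanced. □

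### 10.3 Finding Ears or a Balanced Block

**Lemma 19.** *Let $H$ be a balanced $n\times n$ mesh in $G$, where $n=20m^2$. Then either $G$ has an ear grid of order $m$ as a signed minor, or there are a set $A$ with $|A|\le8m-2$ and a balanced block of $G-A$ that meets every column of $H$ avoiding $A$.*

*Proof.* Resign so that all edges of $H$ are attractive. For each row choose $s_i\in R_i\cap C_{10m^2}$, and let $S=\{s_1,\dots,s_n\}$. Apply Theorem 16 with $k=4m$.

Suppose a set $A$ with $|A|\le8m-2$ meets all odd $S$-paths. The rows and columns avoiding $A$ form a submesh with columns on both sides of $C_{10m^2}$. Its core meets each of its columns, and contains at least two vertices of $S$. The block of $G-A$ containing this core is balanced, since otherwise Lemma 17 would give an odd $S$-path avoiding $A$. This is the second outcome.

We may therefore assume that there are $4m$ disjoint odd $S$-paths. We find an ear grid in three steps.

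*Step 1: the paths can be chosen to meet few rows.* Let $T_i$ be the tree formed by $R_i$ and the column segments leading down from it, each stopped just before $R_{i+1}$. Let $T_n=R_n$. These trees partition $V(H)$, and $s_i$ is the only vertex of $S$ in $T_i$.

Choose a family $\mathcal P$ of $4m$ disjoint odd $S$-paths with as few edges outside the trees as possible. We claim that $\mathcal P$ meets $T_i$ only if $s_i$ is an end of one of its paths.

Otherwise, follow a path $Q$ in $T_i$ from $s_i$ until it first meets some $P\in\mathcal P$, at a vertex $v$. This vertex splits $P$ into two parts of different parities. One of them forms an odd $S$-path with $Q$, and we replace $P$ by this path. The discarded part joins $T_i$ to another tree, so it has an edge outside the trees. This contradicts minimality.

Hence $\mathcal P$ meets at most $8m$ trees.

*Step 2: an untouched submesh.* Split the row indices into $10m$ consecutive intervals of length $2m$. At least two of them contain no index of a tree met by $\mathcal P$. Choose such an interval $I$ other than the first. Put $J=\{2m+1,\dots,4m\}$, and let $D$ be the submesh on $I\times J$. Then $\mathcal P$ avoids $D$.

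Let $S'$ consist of the $2m$ top ends of the columns of $D$, and let $G'=G-(V(D)\setminus S')$. Suppose $G'$ has $m$ disjoint odd $S'$-paths. They match up all of $S'$, and meet $D$ only at their ends. Contract $D$ to a $2m\times2m$ attractive grid. After resigning at interior vertices, contract each path to a single repulsive edge. The result is an ear grid of order $m$.

*Step 3: these paths exist.* If not, Theorem 16 gives a set $X$ with $|X|\le2m-2$ that meets all odd $S'$-paths of $G'$.

Take the rows outside $I$ and the columns outside $J$ that avoid $X$, and let $M$ be the core of their submesh. Then $M\subseteq G'-X$. The selected rows include some $R_{i_0}$ with $i_0\le2m$, which lies above $D$. The selected columns include one of index at most $2m$ and one of index greater than $10m^2$.

At most $2m-2$ paths of $\mathcal P$ meet $X$, and at most $2m-2$ have an end on a row that meets $X$. So some $P\in\mathcal P$ does neither. This path lies in $G'-X$, and both its ends lie in $M$. Since $P$ is odd and every path in $M$ is even, the block $B'$ of $G'-X$ containing $M$ is unbalanced.

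At least two columns with indices in $J$ avoid $X$, and their junctions with $R_{i_0}$ lie in $M$. Following these columns upward from $S'$ gives two disjoint paths to $B'$ in $G'-X$. By Lemma 17, $G'-X$ has an odd $S'$-path, a contradiction. □

### 10.4 Proof of the First Claim of Theorem 11

Put $n=20m^2$, $N=n(n+1)$ and $\kappa=\kappa(m)=g(N)+N$. We may take $g$ to have nonnegative integer coefficients.

Let $Z$ be $\kappa$-linked. Take the mesh $W$ from Theorem 15, and the balanced mesh $H\subseteq W$ from Lemma 18. As $G$ has no ear grid of order $m$ as a signed minor, Lemma 19 gives a set $A$ with $|A|\le 8m-2$ and a balanced block $B$ of $G-A$.

Let $F$ be a component of $G-A-V(B)$, and let $\partial F$ be its set of neighbors outside $F$. Since $B$ is a block, $\partial F$ has at most one vertex in $B$. So $Y=A\cup\partial F$ has fewer than $8m$ vertices, and $F$ is a component of $G-Y$.

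Among the $n$ columns of $W$ that contain columns of $H$, one avoids $Y$. It meets $B$, and by Theorem 15 it lies in the component of $G-Y$ containing more than two thirds of $Z$. That component is therefore not $F$. Hence $F$ contains less than a third of $Z$. □

### 10.5 Proof of the Second Claim of Theorem 11

We prove the following by induction on $|V|$, for graphs with no ear grid of order $m$ as a signed minor:

*For each $Z\subseteq V$ with $|Z|\le3\kappa+1$, there is a balanced decomposition of width at most $4\kappa+1$ in which some apex set contains $Z$.*

If $|V|\le4\kappa+1$, use a single bag with apex set $V$. Otherwise enlarge $Z$ to exactly $3\kappa+1$ vertices.

We first find disjoint sets $A,U\subseteq V$, with $|A|\le\kappa$ and $G[U]$ balanced, such that every component $F$ of $G-A-U$ satisfies

$$|F\cap Z|\le2\kappa,\qquad|\partial F|\le\kappa,\qquad|\partial F\cap U|\le1.\tag{2}$$

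If $Z$ is not $\kappa$-linked, take $A$ to be a set witnessing this, and $U=\emptyset$. If $Z$ is $\kappa$-linked, take $A$ and $U=V(B)$ from §10.4.

For each component $F$, let $G_F=G[F\cup\partial F]$ and $Z_F=(F\cap Z)\cup\partial F$. By (2), $|Z_F|\le3\kappa$. In particular $G_F$ omits a vertex of $Z$, so it is smaller than $G$. By induction, $G_F$ has a balanced decomposition of width at most $4\kappa+1$ with a node $d_F$ whose apex set contains $Z_F$.

Create a node $d$ with bag $Z\cup A\cup U$ and apex set $Z\cup A$, and join it to every $d_F$. The new bag meets $G_F$ exactly in $Z_F$, so this is a tree decomposition of $G$.

The new apex set contains $Z$ and has at most $4\kappa+1$ vertices. The rest of the bag lies in $U$, and so is balanced. Finally, $Z_F$ lies in the apex set of $d_F$, and by (2) it has at most one vertex outside the apex set of $d$. Both conditions of Definition 3 hold, which completes the induction. □
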